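# A Short Proof That Separator Messages Can Fail in a Nondegenerate Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

The case for organizing the agents of a multiply sectioned Bayesian network (MSBN) as a hypertree rests on a theorem about three agents in a loop: infinitely many initial knowledge states produce the same messages after an observation. The original proof derives equations for these states and counts parameters. We write the states down instead, by adding an alternating sign pattern to one probability table. The construction works from any strictly positive state. If the agents' beliefs come from a diamond-shaped Bayesian network whose root is dependent on each of its two children, it also shows that any two of the constructed states require different posterior beliefs. We add a short proof of the companion theorem on d-sepsets.

## 1 Introduction

In an MSBN, each agent holds a Bayesian subnet over part of a problem domain, and the agents exchange beliefs about shared variables along a hypertree [9, 10]. The study [1] argues that this organization is forced by a few basic commitments. Its main theorem (Theorem 4 there) concerns a loop of three agents. It says that one agent's knowledge can be varied in infinitely many ways without affecting the messages that agent sends.

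The proof in [1] varies a conditional probability table. It expands the two messages as nested fractions, derives two equations in four unknowns, and concludes by counting parameters. A separate numerical example then gives two states with different correct posteriors.

In this note, we vary the agent's joint table instead. Marginalization is then just addition, and the theorem follows from the cancellation $t-t=0$, with no equations to derive or solve. The same formula gives the change in the correct posterior exactly. No outside result is used.

Section 2 gives the definitions. Section 3 proves the main theorem and draws its consequence for belief updating. Section 4 proves the only other theorem of [1], and Section 5 summarizes what has been established.

## 2 Overview of the three-agent system

The system Cmas3 of [1] has four variables $a,b,c,d$, each with values 0 and 1. Its agents $A_0$, $A_1$, $A_2$ have subdomains $\{a,b\}$, $\{a,c\}$, $\{b,c,d\}$. Any two agents share one variable, their *separator*. The three separators are not all the same, so the loop of agents is called *nondegenerate*. A *message* is the sender's current marginal distribution on a separator.

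**Definition 1** An *initial knowledge state*, or *state*, is a triple of distributions $P_0(a,b)$, $P_1(a,c)$, $P_2(b,c,d)$ with
$$P_0(a)=P_1(a),\qquad P_0(b)=P_2(b),\qquad P_1(c)=P_2(c).$$
It is *positive* if all entries of the three tables are positive.

For example, three uniform tables form a positive state. When $A_2$ observes $d=0$, it sends $P_2(b\mid d=0)$ to $A_0$ and $P_2(c\mid d=0)$ to $A_1$.

To say what the recipients should then believe, we need a joint probability distribution (jpd). As in Example 5 of [1], we use the Bayesian network with arcs $a\to b$, $a\to c$, $b\to d$, $c\to d$.

**Definition 2** A *diamond state* is a positive state with $P_2(b,c)=\sum_a P_0(a,b)P_1(c\mid a)$. Its jpd is
$$p(a,b,c,d)=P_0(a,b)\,P_1(c\mid a)\,P_2(d\mid b,c).$$

The agents' three tables are marginals of $p$. Updating on $d=0$ is *coherent* if each agent ends with the marginal of $p(\,\cdot\mid d=0)$ on its subdomain.

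## 3 On message passing in the loop

The obstacle in a loop has been recognized for a long time. Xiang, Poole and Beddoes [10, Section 2.2] note that two marginals cannot replace the joint distribution of two interface variables. Jensen and Jensen [5, Section 5] give a four-cycle of logical constraints in which a newly learned equality cannot be conveyed by single-variable messages. Xiang and Lesser [9] develop the necessity argument for MSBNs at journal length. As we recall it, they treat the loop by the same parameter count as [1], but we have not rechecked their proof.

The sign pattern used below is classical. It is the move that changes a $2\times2\times2$ contingency table while fixing its two-way margins, found in Bartlett [3] and in Diaconis and Sturmfels [4]. Atserias and Kolaitis [2] use related parity constructions for Vorob'ev's question [8] of when consistent marginals admit a joint distribution. Our contribution is only to apply the move to the theorem of [1].

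### 3.1 Identical messages

**Theorem 3** *Every positive state of Cmas3 belongs to an infinite set of positive states with the following properties:*

1. *All the states have the same $P_0(a,b)$, $P_1(a,c)$ and $P_2(b,c)$.*
2. *No two of them have the same $P_2(d\mid b,c)$.*
3. *All of them produce the same messages $P_2(b\mid d=0)$ and $P_2(c\mid d=0)$.*

Theorem 4 of [1] asserts that one such set exists, so it follows by starting from the uniform state.

For intuition, place the eight entries of $P_2$ at the corners of a cube and color the corners alternately black and white. Raise the black entries and lower the white ones by the same amount. The total on every edge stays fixed, and everything the other agents see of $P_2$ is computed from these totals.

**Proof:** Let $m>0$ be the least entry of $P_2$. Keep $P_0$ and $P_1$, and for $|t|<m$ put
$$P_2^t(b,c,d)=P_2(b,c,d)+t\,(-1)^{b+c+d}. \tag{1}$$
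All entries are positive, and the added term cancels when any one variable is summed out. So $P_2^t$ is a distribution with the same marginals as $P_2$ on $\{b,c\}$, $\{b,d\}$ and $\{c,d\}$. The first marginal shows that $(P_0,P_1,P_2^t)$ is a state and gives condition 1. The other two give condition 3. Dividing (1) by the common marginal $P_2(b,c)$ gives condition 2. $\square$

### 3.2 Different posteriors

Conditions 1–3 alone do not show that anything goes wrong. From any state with $P_2(d=0)>0$, positive or not, they can be met by multiplying the probabilities $P_2(d=0\mid b,c)$ by a common factor in $(0,1]$. That factor cancels from every posterior given $d=0$. The intended conclusion needs the coherent posteriors to differ, which [1] checks for one numerical pair. For the family (1), this can be shown for all pairs at once.

**Corollary 4** *Start from a diamond state in which $a,b$ are dependent under $P_0$ and $a,c$ are dependent under $P_1$. Then the states (1) are diamond states, and any two of them have different coherent posteriors at $A_0$ and also at $A_1$.*

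**Proof:** The condition in Definition 2 involves only $P_0$, $P_1$ and $P_2(b,c)$, so it holds for every $t$. The jpd is $p^t(a,b,c,d)=p(a\mid b,c)\,P_2^t(b,c,d)$, where $p$ is the jpd at $t=0$. Substituting (1), summing over $c$ and conditioning on $d=0$ gives
$$p^t(a,b\mid d=0)=p(a,b\mid d=0)+t\,(-1)^b\,\frac{p(a\mid b,c=0)-p(a\mid b,c=1)}{P_2(d=0)}. \tag{2}$$
The odds of $a=0$ against $a=1$, given $b$ and $c$, are
$$\frac{P_0(a=0,b)}{P_0(a=1,b)}\cdot\frac{P_1(c\mid a=0)}{P_1(c\mid a=1)}.$$
Since $a$ and $c$ are dependent, the last factor is above 1 for one value of $c$ and below 1 for the other. Hence the coefficient of $t$ in (2) is nonzero. Exchanging $b$ and $c$ gives the claim for $A_1$. $\square$

Thus $A_0$ holds the same table and receives the same message for every $t$, yet it should reach a different belief for each $t$. Any rule that computes its new belief from that table and message is right for at most one $t$. The same holds for $A_1$.

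The following example shows that the hypotheses can be met and that the error can be substantial.

**Example 5** Let $a$ be uniform. Given $a$, let $b$ and $c$ be independent, each equal to $a$ with probability $3/4$. Let $d$ be uniform and independent of the rest. This defines a state as in Corollary 4. For $|t|<3/32$, formula (1) gives these values of $P_2^t(b,c,d=0)$:

| | $c=0$ | $c=1$ |
|---|---|---|
| $b=0$ | $5/32+t$ | $3/32-t$ |
| $b=1$ | $3/32-t$ | $5/32+t$ |

Every row and column sums to $1/4$, so both messages are uniform. Given $b$ and $c$, the probability that $a=b$ is $9/10$ if they agree and $1/2$ if they differ. By (2),
$$p^t(a=b\mid d=0)=\frac34+\frac{8t}{5}.$$
This equals $0.85$ at $t=1/16$ and $0.65$ at $t=-1/16$.

Further messages do not help here, for the same reason as in the example of [5]. Assume, as [1] does, that a message agreeing with the recipient's own marginal leaves its belief unchanged. After the observation, every agent's marginal on every separator is still uniform. By induction, no sequence of messages changes any belief. So $A_0$ keeps the value $3/4$, which is wrong for every $t\ne0$.

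### 3.3 Larger variables

A footnote in [1] allows $a,b,c,d$ to be sets of variables. Our proofs likewise extend to any finite ranges with at least two values each. In (1), replace $(-1)^{b+c+d}$ by $f(b)g(c)h(d)$, where each factor is $1$ at one value, $-1$ at another and $0$ elsewhere. The proof of Theorem 3 is unchanged.

For Corollary 4, let $h$ be $1$ at the observed value of $d$. Dependence of $a$ and $c$ gives two values $c',c''$ for which $P_1(c'\mid a)$ and $P_1(c''\mid a)$ are not proportional as functions of $a$. Put $g(c')=1$ and $g(c'')=-1$, and choose $f$ from $P_0$ in the same way. The coefficient of $t$ in (2) becomes
$$f(b)\,\frac{p(a\mid b,c')-p(a\mid b,c'')}{P_2(d=0)}.$$
It is not identically zero, because $p(a\mid b,c)$ is proportional to $P_0(a,b)P_1(c\mid a)$ as a function of $a$. The case of $A_1$ is symmetric.

## 4 On separators between subnets

The second theorem of [1] (Theorem 6 there) identifies the interfaces that d-separate two subnets. Necessity is proved in [1], and sufficiency is quoted from earlier work (see Theorem 4.2 of [10]). We keep the argument of [1] for necessity and prove sufficiency directly.

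Let $D_i=(N_i,E_i)$, $i=0,1$, be directed acyclic graphs whose union $D$ is acyclic, and let $I=N_0\cap N_1$. The set $I$ is a *d-sepset* if, for each $x\in I$, the parents of $x$ in $D$ all lie in $N_0$ or all lie in $N_1$.

Paths may follow arcs in either direction. An interior node of a path is a *collider* if both of its arcs on the path point into it. A path is *open* given $I$ if each collider is in $I$ or has a descendant in $I$, and no other interior node is in $I$. Two sets are *d-separated* by $I$ if no open path joins them [6].

**Theorem 6** *The sets $Y=N_0\setminus N_1$ and $Z=N_1\setminus N_0$ are d-separated by $I$ in $D$ if and only if $I$ is a d-sepset.*

**Proof:** By definition, $I$ fails to be a d-sepset exactly when $D$ contains $y\to x\leftarrow z$ with $y\in Y$, $x\in I$ and $z\in Z$. Such a path is open.

Conversely, suppose an open path joins $Y$ to $Z$, and take a shortest one. Its subpaths are open, so its interior nodes all lie in $I$ and are therefore colliders. There is at least one, since no arc joins $Y$ and $Z$. There is at most one, since consecutive nodes cannot both be colliders. So the path has the form $y\to x\leftarrow z$. $\square$

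## 5 Conclusion

We have established the following from the definitions:

1. Every positive state of Cmas3 lies in an explicit infinite family of states with identical messages.
2. For diamond states in which $a$ is dependent on each of $b$ and $c$, the members of that family have pairwise different coherent posteriors.
3. When two subnets have an acyclic union, their intersection d-separates their remaining nodes exactly when it is a d-sepset.

These include both theorems of [1]. As there, the loop result is a counterexample to the general coherence of passing separator beliefs. It does not say that every loop fails, and it does not exclude richer protocols such as conditioning [6, 7]. The remaining steps from the basic commitments to MSBNs, such as the appeals to privacy and efficiency, are modeling arguments that we leave as given in [1].

## References

[1] The source paper: a study of the necessity of MSBNs for representing uncertain knowledge in cooperative multi-agent distributed interpretation systems. The copy used here does not show its title or authors. See its Theorem 4, Example 5 and Theorem 6.

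[2] A. Atserias and P. G. Kolaitis. Consistency, acyclicity, and positive semirings. arXiv:2009.09488, 2020.

[3] M. S. Bartlett. Contingency table interactions. *Supplement to the Journal of the Royal Statistical Society*, 2:248–252, 1935.

[4] P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26:363–397, 1998.

[5] F. V. Jensen and F. Jensen. Optimal junction trees. In *Proc. 10th Conference on Uncertainty in Artificial Intelligence*, 1994. arXiv:1302.6823.

[6] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[7] M. G. Reyes. Local conditioning: exact message passing for cyclic undirected distributed networks. arXiv:1812.02641, 2018.

[8] N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7:147–163, 1962.

[9] Y. Xiang and V. Lesser. On the role of multiply sectioned Bayesian networks to cooperative multiagent systems. *IEEE Transactions on Systems, Man, and Cybernetics, Part A*, 33, 2003.

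[10] Y. Xiang, D. Poole and M. P. Beddoes. Exploring localization in Bayesian networks for large expert systems. In *Proc. 8th Conference on Uncertainty in Artificial Intelligence*, 1992. arXiv:1303.5438.
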